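# Characterization of planar constraint sets for real analytic quasiconvex programming in terms of Puiseux exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki's Karush-Kuhn-Tucker condition in terms of the Greenberg-Pierskalla subdifferential remains valid when the gradients of the active constraints vanish. In his examples the constraints are odd powers of affine functions, so that the degeneracy disappears after a root is extracted. We ask which constraint sets real analytic quasiconvex inequalities can produce.

We answer this question for convex bodies in the plane. Such a body is a sublevel set of a real analytic quasiconvex function on $\mathbb R^2$ if and only if, at each boundary point, the boundary has a two-sided Puiseux expansion satisfying an explicit gap and parity condition. Only the leading exponent and the first non-integer exponent enter this condition. In particular the boundary is of class $C^3$. Quasiconvex polynomials show that, for level curves above the infimum, $C^3$ cannot be replaced by $C^{3,\alpha}$ for any fixed $\alpha>0$. For planar bodies bounded by Puiseux curves, the same condition decides whether some countable analytic quasiconvex system describes the body and makes Suzuki's condition necessary and sufficient for optimality.

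**Keywords** Quasiconvex programming · Greenberg-Pierskalla subdifferential · real analytic function · Puiseux series · constraint qualification

## 1 Introduction

We are concerned with the constraint set $A=\{u\in\mathbb R^n:\forall i\in I,\ g_i(u)\le 0\}$ of a quasiconvex program

$$(P)\quad\begin{cases}\text{minimize } f(u),\\ \text{subject to } g_i(u)\le 0,\ \forall i\in I.\end{cases}$$

Suppose that the data are upper semicontinuous (usc) and essentially quasiconvex, that $I$ is finite, and that the Slater condition holds. Suzuki [1] proved that $u_0\in A$ then solves (P) exactly when there are multipliers $\lambda_i\ge0$ with

$$0\in\partial^{GP}f(u_0)+\sum_{i\in I(u_0)}\lambda_i\,\partial^{GP}g_i(u_0).\tag{1}$$

Here $\partial^{GP}$ is the Greenberg-Pierskalla subdifferential [2] and $I(u_0)=\{i\in I:g_i(u_0)=0\}$. For arbitrary $I$, with finitely many nonzero multipliers, he gave a necessary and sufficient constraint qualification for (1).

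The classical Karush-Kuhn-Tucker (KKT) theorem for quasiconvex constraints assumes nonzero gradients [3], whereas (1) does not. Both examples in [1] use this freedom, with the constraints $(x-1)^3$, $-(x+1)^3$ and $ix_2^{2|i|+1}$. These are odd powers of affine functions, so that the same sets are described by linear constraints. This leads to the following question.

*Which sets have the form $\{g\le0\}$ with $g$ real analytic, quasiconvex and negative somewhere? Can $g$ always be replaced by a smooth constraint with nonzero gradient?*

If $g$ is convex, its gradient does not vanish on the boundary, which is therefore an analytic manifold. Less is known in the quasiconvex case. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [4] showed that a quasiconvex polynomial of odd degree is a monotone function of a linear form. Borde and Crouzeix [5] studied the continuity of normal cones to level sets. The closest result is due to Ghomi and Howard [6, Theorem 1.3]: a convex hypersurface which is locally the zero set of an analytic function is $C^1$. They also show that $C^1$ is optimal in that class. The concentration of curvature of level curves near a singular point is studied in [7,8], mainly over $\mathbb C$, and the non-convexity of level curves near a strict minimum in [9]. To our knowledge, the singularities that are compatible with the convexity of all sublevel sets have not been determined.

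We determine them in the plane. At a boundary point, write the boundary as a graph over a supporting line. Unless it is straight, it has a convergent two-sided expansion

$$y=ax^d+\dots+cx^{p/q}+\cdots,$$

where $a>0$, $d$ is an even integer, $q$ is odd, and $p/q$ is the first non-integer exponent, if there is one. That exponent must satisfy one of the following conditions:

$$1<\frac pq-d<2\ \text{ and $p$ is odd};\qquad 2<\frac pq-d<3\ \text{ and $p$ is even};\qquad \frac pq-d>3.\tag{2}$$

Our main result is that there is no other obstruction. None comes from the later Puiseux exponents (Theorem 3), and for a compact convex set with nonempty interior there is no global one (Theorem 4). Theorem 5 treats countable systems. As a consequence, in the plane the second half of the question has a positive answer for $C^3$ constraints and a negative answer for $C^4$ constraints.

Section 2 fixes the notation and recalls the results that we use. Section 3 contains the obstruction and the main construction. The characterizations are proved in Section 4. Section 5 gives consequences for (1) and for higher dimensions, followed by examples.

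## 2 Preliminaries

We write $\operatorname{int}S$ and $\operatorname{bd}S$ for the interior and the boundary of $S$. A *convex body* is a compact convex set with nonempty interior. "Analytic" means real analytic, and "smooth" means $C^\infty$.

A function $g$ on a convex set is *quasiconvex* if every set $\operatorname{lev}(g,\le,c)=\{u:g(u)\le c\}$ is convex. It is *essentially quasiconvex* if, in addition, its local minimizers are global. Its Greenberg-Pierskalla subdifferential is

$$\partial^{GP}g(u)=\{\xi\in\mathbb R^n:\ \langle\xi,v-u\rangle\ge0\Rightarrow g(v)\ge g(u)\}.$$

For a $C^2$ function of two variables, put

$$\mathcal K(g)=g_{xx}g_y^2-2g_{xy}g_xg_y+g_{yy}g_x^2 .$$

The inequality $\mathcal K(g)>0$ says that $\nabla g\neq0$ and that the level curve has positive curvature as the boundary of the sublevel set. It is invariant under affine changes of coordinates.

For odd $N$, let $x^{1/N}$ be the real $N$-th root of $x\in\mathbb R$. Let $\mathbb P_N$ be the field of convergent real Laurent series in $x^{1/N}$ with finitely many negative exponents. Its elements are functions of small $x\ne0$ of *both* signs. Notice that $x^{j/N}$ is an even or odd function according to the parity of $j$.

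**Definition 1** A function $\varphi$, defined near $0\in\mathbb R$ with $\varphi(0)=0$, is *admissible* if the following hold:

(a) $\varphi\in\mathbb P_N$ for some odd $N$;

(b) $\varphi(x)=ax^d+o(|x|^d)$, where $a>0$ and $d$ is a positive even integer;

(c) if $\varphi$ is not analytic and $w=p/q$, in lowest terms, is its smallest non-integer exponent, then there is an integer $m$ with

$$m\equiv p \pmod 2,\qquad \frac{d+w}{2}<m<w.\tag{3}$$

Put $s=w-d$. Condition (3) asks for an integer of the parity of $p$ in $(s/2,s)$. This interval contains no integer if $s<1$, only $1$ if $1<s<2$, only $2$ if $2<s<3$, and two consecutive integers if $s>3$. Hence (3) is equivalent to (2).

Let $A\subset\mathbb R^2$ be closed and convex with nonempty interior, and let $u\in\operatorname{bd}A$. Affine coordinates $(x,y)$ with origin $u$ are *adapted* if $A\subset\{y\ge0\}$ and the positive $y$-axis meets $\operatorname{int}A$. Near $u$, the set $A$ is then the epigraph of a convex function $\varphi\ge0$ with $\varphi(0)=0$.

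We call $u$ *admissible* if $\varphi$ is admissible in some adapted coordinates. By Theorem 3 below, the choice of these coordinates does not matter. We call $\operatorname{bd}A$ a *Puiseux curve* if (a) holds at each of its points in some adapted coordinates.

**Theorem 1** [1, Lemma 1 and Theorem 5]

(i) *Let $g$ be usc and essentially quasiconvex on $\mathbb R^n$. If $u$ is not a global minimizer of $g$, then $\partial^{GP}g(u)$ consists of the nonzero vectors in the normal cone of $\operatorname{lev}(g,\le,g(u))$ at $u$.*

(ii) *Let $I$ be finite, let $f$ and the $g_i$ be usc and essentially quasiconvex, and let $g_i(\bar u)<0$ for some $\bar u$ and all $i$. Then $u_0\in A$ solves (P) if and only if (1) holds for some $\lambda_i\ge0$.*

We also use four classical facts on analytic functions.

**Theorem 2**

(i) (Puiseux, see [11]) *Let $G$ be analytic near $0\in\mathbb R^2$ with $G(0,\cdot)\not\equiv0$. Let $\varphi$ be continuous with $\varphi(0)=0$ and $G(x,\varphi(x))=0$. Then there are an integer $N\ge1$ and a convergent power series $\eta$ such that $\varphi(t^N)=\eta(t)$ for small $t\ge0$.*

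(ii) (Łojasiewicz, see [12]) *If $k$ is analytic near $u$ and positive on a punctured neighborhood of $u$, then $k(v)\ge c|v-u|^L$ near $u$, for some $c>0$ and some positive integer $L$.*

(iii) (Whitney [13]) *Let $a$ be smooth on $\mathbb R^n$, let $\epsilon$ be positive and continuous, and let $L\in\mathbb N$. Then there is an analytic function $b$ on $\mathbb R^n$ with $|\partial^\alpha(b-a)|<\epsilon$ for all $|\alpha|\le L$.*

(iv) (Cartan [14]) *Let $\{U_i\}$ be an open cover of $\mathbb R^n$, and let $f_{ij}$ be analytic on $U_i\cap U_j$ with $f_{ij}+f_{jk}=f_{ik}$ on triple intersections. Then $f_{ij}=f_i-f_j$ for some analytic functions $f_i$ on $U_i$.*

## 3 Key lemmas

We begin with two elementary facts. The second is a form of the classical bordered Hessian test [3,15].

**Lemma 1** *Let $g$ be analytic and quasiconvex on an open convex subset of $\mathbb R^n$.*

(i) *If $g(v)<g(u)$, then $g<g(u)$ on the segment $[v,u)$. In particular, $g$ is essentially quasiconvex.*

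(ii) *If $g\not\equiv0$, then $g<0$ on $\operatorname{int}\operatorname{lev}(g,\le,0)$.*

(iii) *If $g(v)<g(u)$, then $\langle\nabla g(u),v-u\rangle\le0$, with strict inequality if $\nabla g(u)\ne0$. Thus a nonzero gradient belongs to $\partial^{GP}g(u)$.*

*Proof* (i) If $g(u')=g(u)$ for some $u'\in(v,u)$, then quasiconvexity makes $g$ constant on $[u',u]$. By analyticity $g$ is constant on $[v,u]$, a contradiction.

(ii) Let $u$ be an interior point. Since $g$ does not vanish on an open set, there is $\bar u\neq u$ with $g(\bar u)<0$. Then $u\in(\bar u,v)$ for some $v$ with $g(v)\le0$. Quasiconvexity (if $g(v)<0$) or (i) (if $g(v)=0$) gives $g(u)<0$.

(iii) For all $v'$ near $v$ we have $g\le g(u)$ on $[u,v']$, and so $\langle\nabla g(u),v'-u\rangle\le0$. Both assertions follow. □

**Lemma 2** *Let $g$ be $C^2$ on an open convex subset of $\mathbb R^2$. If $\mathcal K(g)>0$ outside a finite set $Z$, then $g$ is quasiconvex.*

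*Proof* Take a segment that misses $Z$, with unit direction $e$. Wherever $\langle\nabla g,e\rangle=0$ on it, we have $\langle\nabla^2g\,e,e\rangle=\mathcal K(g)/|\nabla g|^2>0$. Hence the maximum of $g$ on the segment is attained at an endpoint. Every segment is a limit of such segments. □

The next lemma gives the obstruction. We apply the Greenberg-Pierskalla inequality along the polynomial part of the boundary curve. This is where the study of polar curves [7,8] suggests that nearby level curves bend most.

**Lemma 3** *Let $\varphi\ge0$ be convex near $0$, with $\varphi(0)=0$, and not identically zero on any neighborhood of $0$. Let $g$ be analytic and quasiconvex on an open convex neighborhood of $0\in\mathbb R^2$. If $\operatorname{lev}(g,\le,0)$ coincides near $0$ with the epigraph of $\varphi$, then $\varphi$ is admissible.*

*Proof* Put $G=-g$. By Lemma 1(ii), $G$ has the sign of $y-\varphi(x)$ near $0$. Fix a small $b>0$. For $u$ near $0$ and $v$ near $(0,b)$ we have $g(v)<g(u)$, and so $\langle\nabla G(u),v-u\rangle\ge0$. Therefore

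$$|G_x|\le C\,G_y\quad\text{near }0.\tag{4}$$

Apply Theorem 2(i), with $N$ minimal. The identity $G(t^N,\eta(t))=0$ persists for $t<0$, so that $\varphi(t^N)=\eta(t)$ for both signs of $t$. If $N$ were even, then $\eta$ would be even, contrary to minimality. Hence $N$ is odd and $\varphi\in\mathbb P_N$. Since $\varphi$ is Lipschitz and nonnegative, its leading exponent $d$ exceeds $1$. If $d$ is an integer, then $\varphi\ge0$ gives (b). This settles the case of analytic $\varphi$.

Otherwise, write $\varphi=\pi+cx^w+o(|x|^w)$, where $w=p/q$ is the smallest non-integer exponent, $c\ne0$, and $\pi$ is the polynomial formed by the preceding terms. We have $d\le w$ and $\pi''=O(|x|^{d-2})$; the case $\pi=0$ is allowed. Define

$$H(x,z)=G(x,\pi(x)+z)=\sum h_{ij}x^iz^j,$$

$$L=\min\{i+wj:h_{ij}\ne0\},\qquad R(Y)=\sum_{i+wj=L}h_{ij}Y^j .$$

Then

$$x^{-L}H(x,x^wY)\to R(Y)\quad\text{as }x\downarrow0,\text{ locally uniformly in }Y.\tag{5}$$

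The nonzero polynomial $R$ is nondecreasing by (4). Also $R(c)=0$, because $H(x,\varphi-\pi)=0$. Hence $R$ is strictly increasing and $R(0)\ne0$. It follows that $L$ is a positive integer and $H(x,0)=R(0)x^L+\cdots$. For small $x$ of either sign, $H(x,0)$ has the sign of $-cx^w$. Thus $L\equiv p\pmod 2$.

By (4), $|H_x|\le C'H_z$. So $H_z(x,0)$ is nonnegative and not identically zero, and its order $l$ at $0$ is even. Since $h_{l1}\neq0$, we have $l+w\ge L$, and equality is impossible. The integer $m=L-l$ therefore satisfies $m\equiv p\pmod 2$ and $m<w$.

Suppose that $2m<d+w$. For small $x>0$, put

$$\sigma=-\frac{H_x(x,0)}{H_z(x,0)},\qquad s=\frac{x^w}{\sigma},\qquad \rho=\pi(x+s)-\pi(x)-\pi'(x)s .$$

The quotient $\sigma/x^{m-1}$ has a nonzero limit. Hence $s=O(x^{w-m+1})=o(x)$, and

$$\rho=O(x^{d-2}s^2)=O(x^{d+2w-2m})=o(x^w).$$

At $(x,\pi(x))$ the gradient of $g$ is nonzero and orthogonal to $(1,\pi'(x)+\sigma)$. Lemma 1(iii) gives

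$$H(x+s,x^w-\rho)=G\big(x+s,\ \pi(x)+(\pi'(x)+\sigma)s\big)\le G(x,\pi(x))=H(x,0).$$

Dividing by $x^L$ and using (5), we obtain $R(1)\le R(0)$, a contradiction.

Thus $(d+w)/2\le m<w$. In particular $d<w$, so that $d$ is an integer and (b) holds. Finally $2m\neq d+w$, because $w\notin\mathbb Z$. This proves (3). □

For the rest of this section, $\varphi$ is admissible and not analytic, and $N$ is the least odd integer with $\varphi\in\mathbb P_N$. The function $y-\varphi(x)$ has convex level curves, but it involves $x^{1/N}$. We remove the radical in stages, keeping the zero set and controlling the curvature of the other level curves.

Put $N_0=1$. As long as $N_{k-1}<N$, let $w_k$ be the smallest exponent of $\varphi$ outside $N_{k-1}^{-1}\mathbb Z$. Let $q_k$ be the denominator of $N_{k-1}w_k$, and put $N_k=q_kN_{k-1}$. This process stops at $N_r=N$ and yields the characteristic exponents $w=w_1<\dots<w_r$. All $q_k$ are odd, and $q_1=q\geq 3$.

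We choose numbers $\theta_k$ such that

$$0<2\theta_k<w-d,\qquad w_k-\theta_k\in N_{k-1}^{-1}\mathbb Z,\qquad N\theta_k\text{ is an even integer}.\tag{6}$$

For $k=1$, condition (3) shows that $\theta_1=w-m$ works. For $k\ge2$, consider the two largest elements of $N_{k-1}^{-1}\mathbb Z$ below $w_k$. Since $N/N_{k-1}$ is odd, taking one of them as $w_k-\theta_k$ makes $N\theta_k$ even. Then

$$2\theta_k<\frac4{N_{k-1}}\le\frac{q+1}{q}\le w-d,$$

because $w-d>1$ and $q(w-d)\in\mathbb Z$. Put $\theta=\max_k\theta_k$, and fix $\delta>0$ with

$$2\theta+\delta<w-d.\tag{7}$$

Put $t=x^{1/N}$ and $z=y-\varphi(x)$. Expand $F\in\mathbb P_N[y]$ as $F=\sum_j a_j(x)z^j$, and define the function

$$\|F\|=\sum_j|a_j(x)||z|^j .$$

We use the same notation for series with complex coefficients. It is subadditive and submultiplicative in $F$.

We write $X\lesssim X'$ if $X\le CX'$ for all sufficiently small $x\neq0$ and all real $z\ne0$ in the stated range. Here $C$ is independent of $(x,z)$, and the bound on $|x|$ is independent of $z$. We write $X\asymp X'$ if $X\lesssim X'\lesssim X$. For example, $|zF_z|+|z^2F_{zz}|\lesssim\|F\|$.

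We call $F\in\mathbb P_N[y]$ *tame* on a range if, on that range,

$$|z|F_z\gtrsim|x|^\theta\|F\|,\qquad |zF_{zz}|\lesssim|x|^{-\delta}F_z.\tag{8}$$

A *model* is a polynomial $G=\sum_{j=1}^Da_jz^j\in\mathbb P_N[y]$ which is tame for all $z\neq0$ and satisfies

$$a_D=1,\qquad a_1\not\equiv0,\qquad a_j=O(|x|^{(D-j)w}).\tag{9}$$

The polynomial $z$ is a model. Our aim is to find a model in $\mathbb P_1[y]$.

**Lemma 4** *Let $E,F\in\mathbb P_N[y]$, and let $F$ be tame on some range. The following hold on that range.*

(i) *If $E$ is tame, then so is $F+E$. If $e$ is an even integer, then $x^eF$ is tame.*

(ii) *If $\|E\|\lesssim|x|^{\theta+1}\|F\|$, then $F+E$ is tame.*

(iii) *If $|F|\gtrsim\|F\|$ and $J$ is an odd positive integer, then $F^J$ is tame.*

*Proof* (i) is immediate. In (ii), we have $|zE_z|+|z^2E_{zz}|\lesssim\|E\|\lesssim|x||z|F_z$. Hence $(F+E)_z\asymp F_z$, and (8) follows. For (iii), use $\|F^J\|\le\|F\|^J$, $|zF_z/F|\lesssim1$, and

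$$(F^J)_z=JF^{J-1}F_z,\qquad z(F^J)_{zz}=JF^{J-1}\Big(zF_{zz}+(J-1)\frac{zF_z}{F}F_z\Big).\qquad\square$$

Fix $k\in\{1,\dots,r\}$ and put $\kappa=1/(10N^2)$. Write

$$\varphi=\pi+\Lambda\,(1+O(|t|)),$$

where $\Lambda=c_kx^{w_k}$ is the term of exponent $w_k$, and $\pi\in\mathbb P_{N_{k-1}}$ is the sum of the preceding terms. Put $\nu=N/N_k$. Let $\Gamma$ be the group of $(q_k\nu)$-th roots of unity, and $\Gamma'$ its subgroup of order $\nu$.

For $\omega\in\Gamma$, let $E^\omega$ be obtained from $E$ by the substitution $t\mapsto\omega t$, with $y$ fixed. The group $\Gamma'$ fixes $\mathbb P_{N_k}[y]$. If $E\in\mathbb P_N[y]$, then $\sum_{\omega\in\Gamma}E^\omega$ and $\prod_{\omega\in\Gamma}E^\omega$ are real and $\Gamma$-invariant, so they belong to $\mathbb P_{N_{k-1}}[y]$. Moreover,

$$\varphi^\omega=\pi+\Lambda\,(\omega^{Nw_k}+O(|t|)),\tag{10}$$

and $\omega\mapsto\omega^{Nw_k}$ maps $\Gamma$ onto the $q_k$-th roots of unity, with kernel $\Gamma'$.

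The next two lemmas give polynomials over the smaller field $\mathbb P_{N_{k-1}}$. The first is tame away from the curve, and the second is tame close to it.

**Lemma 5** *There is a monic $F\in\mathbb P_{N_{k-1}}[y]$ with the following properties:*

(i) *$F$ vanishes at $z=0$;*

(ii) *$F$ is tame and $|F|\gtrsim\|F\|$ for $|z|\ge|x|^{w_k+3\kappa}$;*

(iii) *$\|F\|\lesssim|x|^{w_k\deg F}$ for $|z|=|x|^{w_k}$.*

*Proof* Choose an odd multiple $Q\ge3q_k$ of $q_k$ with $\theta/(Q-1)\le\delta$. Put $\mu=3\nu$ and $D=Q\mu$, both odd. Define

$$Y=\frac{y-\pi}{\Lambda},\qquad \varepsilon=x^{\theta_k},\qquad h=\prod_{\omega\in\Gamma}\Big(\frac{y-\varphi^\omega}{\Lambda}\Big)^3,\qquad V=\Big(\frac{Y^Q-1}{Y^{q_k}-1}\Big)^{\mu}.$$

By (6), $\varepsilon=|x|^{\theta_k}$ and $\varepsilon Y\in\mathbb P_{N_{k-1}}[y]$. Since $\Lambda^{q_k}\in\mathbb P_{N_{k-1}}$, the polynomials $h$ and $V$ also belong to $\mathbb P_{N_{k-1}}[y]$. Both are monic in $Y$, and $\deg V\ge Q$. By (10), the coefficients of $h$ in $Y$ are power series in $t$, and $h=(Y^{q_k}-1)^\mu$ at $t=0$.

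Let $W\in\mathbb P_{N_{k-1}}[y]$ be the Taylor polynomial of order $Q-1$, at $y=\pi$, of the rational function $(\varepsilon Y-1)/h-V$. Its coefficients in $Y$ are power series in $t$. They vanish at $t=0$, because there the rational function equals

$$\frac{-1-(Y^Q-1)^\mu}{(Y^{q_k}-1)^\mu}=O(Y^Q).$$

Hence $\Phi=h(V+W)$ is monic of degree $D$ in $Y$, its coefficients are power series in $t$, and

$$\Phi|_{t=0}=(Y^Q-1)^\mu,\qquad \Phi\equiv\varepsilon Y-1\pmod{Y^Q}.\tag{11}$$

Put $F=\Lambda^D\Phi$. This is a monic element of $\mathbb P_{N_{k-1}}[y]$, and (i) holds.

Let $\zeta=z/\Lambda=Y-1+O(|t|)$ and $\Psi=((1+\zeta)^Q-1)^\mu$. By (11), $\Phi-\Psi$ is a polynomial in $\zeta$ of degree less than $D$, with coefficients $O(|t|)$. This gives (iii). Since $((1+\zeta)^Q-1)/\zeta$ has no real zero,

$$|\Psi|\asymp\|\Psi\|\asymp|\zeta|^\mu(1+|\zeta|)^{D-\mu}.$$

On the range in (ii) we have $|\zeta|\gtrsim|x|^{3\kappa}$. Therefore

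$$\|\Phi-\Psi\|\lesssim|x|^{1/N-3\kappa\mu}\|\Psi\|\le|x|^{1/(10N)}\|\Psi\|,\tag{12}$$

and so $|\Phi|\asymp\|\Phi\|\asymp\|\Psi\|$. As $F_z=\Lambda^{D-1}\Phi_Y$ and $D-1$ is even, it remains to show on this range that

$$|\zeta|\Phi_Y\gtrsim|x|^\theta\|\Phi\|,\qquad|\zeta\Phi_{YY}|\lesssim|x|^{-\delta}\Phi_Y.$$

Suppose that $|Y|\ge1/2$. Then $|1+\zeta|\ge1/4$, and

$$|\zeta|\Psi_\zeta=\mu Q|\zeta|(1+\zeta)^{Q-1}\big((1+\zeta)^Q-1\big)^{\mu-1}\asymp\|\Psi\|.$$

By (12), $|\zeta|\Phi_Y\gtrsim\|\Phi\|\gtrsim\zeta^2|\Phi_{YY}|$, which gives both estimates.

Suppose that $|Y|\le1/2$. Then $|\zeta|\asymp\|\Phi\|\asymp1$. By (11), $\Phi_Y=\varepsilon+Y^{Q-1}S$, where the polynomial $S$ tends coefficientwise to $\mu Q(Y^Q-1)^{\mu-1}$ as $x\to0$. Hence $\Phi_Y\gtrsim\varepsilon+Y^{Q-1}\ge|x|^\theta$, and

$$|\Phi_{YY}|\lesssim|Y|^{Q-2}\le\varepsilon^{-1/(Q-1)}(\varepsilon+Y^{Q-1})\lesssim|x|^{-\delta}\Phi_Y.\qquad\square$$

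**Lemma 6** *Let $G\in\mathbb P_{N_k}[y]$ be a model. Then there is $B\in\mathbb P_{N_{k-1}}[y]$ which has a simple root at $z=0$ and is tame for $|z|\le|x|^{w_k+\kappa}$.*

*Proof* All estimates refer to the range $|z|\le|x|^{w_k+\kappa}$. We average the conjugates of $G$, using as a cutoff the polynomial familiar from the lifting of idempotents. For a large integer $M$, put

$$\ell=\prod_{\sigma\in\Gamma\setminus\Gamma'}\frac{y-\varphi^\sigma}{\varphi-\varphi^\sigma},\qquad \chi=1-(1-\ell^M)^M,\qquad B=\frac1\nu\sum_{\omega\in\Gamma}(\chi G)^\omega.$$

The polynomial $\ell$ is real, so that $B\in\mathbb P_{N_{k-1}}[y]$. The factors of $\ell^\omega$ are

$$\frac{z+\varphi-\varphi^{\sigma\omega}}{\varphi^\omega-\varphi^{\sigma\omega}}=1+\frac{z+\varphi-\varphi^\omega}{\varphi^\omega-\varphi^{\sigma\omega}} .$$

By (10), their denominators have modulus $\asymp|\Lambda|$.

If $\omega\in\Gamma'$, then $|\varphi-\varphi^\omega|\lesssim|t\Lambda|$. Hence $\|\ell^\omega-1\|\lesssim|x|^\kappa$ and $\|\chi^\omega-1\|\lesssim|x|^{\kappa M}$. In this case $G^\omega=G$.

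If $\omega\notin\Gamma'$, then the factor with $\sigma=\omega^{-1}$ equals $z/(\varphi^\omega-\varphi)$, and the other factors have bounded $\|\cdot\|$. Hence $\|\chi^\omega\|\lesssim|z/\Lambda|^M$. The coefficients of $G$ are power series in $t$, so that $\|G^\omega\|\lesssim1$. With $D=\deg G$ we have $|z|^D\le\|G\|$, and therefore

$$\|\chi^\omega G^\omega\|\lesssim|z/\Lambda|^M\lesssim|x|^{\kappa(M-D)-Dw_k}\|G\| .$$

For large $M$, the two cases give $\|B-G\|\lesssim|x|^{\theta+1}\|G\|$. By Lemma 4(ii), $B$ is tame. Letting $z\to0$ in this inequality shows that $B$ has no constant term. Dividing by $|z|$ and letting $z\to0$ again shows that its linear coefficient is $a_1(1+o(1))\not\equiv0$. □

**Lemma 7** *There is a model in $\mathbb P_1[y]$.*

*Proof* Since $z\in\mathbb P_{N_r}[y]$ is a model, it suffices to pass from a model in $\mathbb P_{N_k}[y]$ to one in $\mathbb P_{N_{k-1}}[y]$. Take $F$ and $B$ from Lemmas 5 and 6, and put $\tau=|z|/|x|^{w_k+2\kappa}$. Then $F$ is tame for $\tau\ge|x|^\kappa$, and $B$ is tame for $\tau\le|x|^{-\kappa}$.

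At $\tau=1$ we have $\|F\|\asymp|x|^\gamma$ for some real $\gamma$. Since $F$ has no constant term, $\|F\|/\tau$ is nondecreasing in $\tau$. Thus, for a sufficiently large $b\ge\deg B$,

$$\|F\|\lesssim|x|^\gamma\tau,\qquad\|B\|\gtrsim|x|^b\tau\qquad(\tau\le1),$$

$$\|F\|\gtrsim|x|^\gamma\tau,\qquad\|B\|\lesssim|x|^{-b}\tau^b\qquad(\tau\ge1).$$

Choose an odd integer $J$ with $\kappa(J-b)\ge b+\theta+2$, and an even integer $e$ with $|e-J\gamma|\le1$. Put

$$\widetilde G=F^J+x^eB\in\mathbb P_{N_{k-1}}[y].$$

For $\tau\le|x|^\kappa$, we have

$$\|F^J\|\lesssim|x|^{-b-1}\tau^{J-1}\|x^eB\|\le|x|^{\theta+1}\|x^eB\|.$$

For $\tau\ge|x|^{-\kappa}$, we have $\|F^J\|\ge|F|^J\gtrsim\|F\|^J$, and hence

$$\|x^eB\|\lesssim|x|^{-b-1}\tau^{b-J}\|F^J\|\le|x|^{\theta+1}\|F^J\|.$$

In the remaining range both summands are tame. By Lemma 4, $\widetilde G$ is tame in all three ranges.

Since $J>\deg B\ge1$, the polynomial $\widetilde G$ is monic and has a simple root at $z=0$. For $|z|=|x|^{w_k}$, Lemma 5(iii) gives $\|\widetilde G\|\lesssim\|F\|^J\lesssim|x|^{w_k\deg\widetilde G}$. As $w_k\ge w$, this implies the coefficient bounds in (9). □

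**Lemma 8** *Let $G\in\mathbb P_1[y]$ be a model. On some strip $|x|<x_1$, the function $G$ is analytic, has the sign of $y-\varphi(x)$, and satisfies $G_y>0$ away from the origin. Each level set $\{G=c\}$ in this strip is the graph of a convex function $\psi_c$, and $\psi_c''(x)>0$ for $x\ne0$.*

*Proof* The coefficients of $G$ in $y$ are bounded elements of $\mathbb P_1$, hence analytic. By (8) and (9), the degree $D$ is odd, $G(0,y)=y^D$, and $G_y>0$ for small $x\neq0$ and all $y$. So $G$ has the stated sign, and $\{G=c\}$ is the graph of a continuous function $\psi_c$, analytic for $x\neq0$.

We have $\psi_0=\varphi$. For $c\neq0$, write $\psi_c(x)=\varphi(x)+z(x)$, so that $z(x)\ne0$. We take partial derivatives in the coordinates $(x,z)$. Every $a\in\mathbb P_N$ satisfies $|xa'|+|x^2a''|\lesssim|a|$. With $s=\min\{|z|,|x|^w\}$, we obtain from (9) and (8) that

$$|xG_x|+|x^2G_{xx}|+|xzG_{xz}|\lesssim\|G-z^D\|\lesssim\frac{s}{|z|}\|G\|\lesssim s|x|^{-\theta}G_z .$$

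Hence $|z'|=|G_x|/G_z\lesssim s|x|^{-1-\theta}$, and

$$|z''|=\frac{|G_{xx}+2G_{xz}z'+G_{zz}z'^2|}{G_z}\lesssim s|x|^{-2-\theta}+\frac{s^2}{|z|}|x|^{-2-2\theta-\delta}\lesssim|x|^{w-2-2\theta-\delta}.$$

These bounds are uniform in $c$. By (7), $z''=o(|x|^{d-2})$, whereas $\varphi''\asymp|x|^{d-2}$. So $\psi_c''>0$ for $0<|x|<x_1$, with $x_1$ independent of $c$. Since $w>1+\theta$, we also have $\psi_c'(x)\to0$ as $x\to0$. Thus $\psi_c$ is $C^1$ and convex. □

## 4 Main results

We first characterize the germs of constraint sets.

**Theorem 3** *Let $\varphi\ge0$ be convex near $0\in\mathbb R$, with $\varphi(0)=0$, and not identically zero on any neighborhood of $0$. The following are equivalent:*

(i) *there is an analytic quasiconvex function $g$ on an open disc centered at $0\in\mathbb R^2$ such that $\operatorname{lev}(g,\le,0)$ coincides near $0$ with the epigraph of $\varphi$;*

(ii) *$\varphi$ is admissible.*

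*In this case $g$ can be chosen with $\mathcal K(g)>0$ away from the origin.*

*Proof* Lemma 3 shows that (i) implies (ii). Assume (ii). If $\varphi$ is not analytic, take $G$ from Lemma 7. If it is analytic, put $G=y-\varphi(x)$. In both cases $G$ has the properties listed in Lemma 8. In particular, for $c\neq0$ the function $\psi_c$ is analytic also at $x=0$.

By the implicit function theorem, the equation

$$T=G(x,\,y-x^2T^2)$$

defines an analytic function $T(x,y)$ near $0$ with $T(0,0)=0$. It gives $G(x,y)=T\,(1+O(x^2))$, so that $T$ has the sign of $y-\varphi(x)$. It also gives $T_y=G_y/(1+2x^2TG_y)$, with $G_y$ evaluated at $(x,y-x^2T^2)$. Hence $T_y>0$ on a punctured neighborhood of $0$.

The level set $\{T=c\}$ lies on the graph of $\psi_c(x)+c^2x^2$. The second derivative of this function is positive unless $c=x=0$. Thus $g=-T$ satisfies $\mathcal K(g)>0$ on a punctured disc, and $g$ is quasiconvex on the disc by Lemma 2. □

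For convex bodies, the local conditions are also sufficient globally.

**Theorem 4** *Let $A\subset\mathbb R^2$ be a convex body. The following are equivalent:*

(i) *$A=\operatorname{lev}(g,\le,0)$ for an analytic quasiconvex function $g$ on $\mathbb R^2$;*

(ii) *every boundary point of $A$ is admissible.*

*Every function $g$ as in (i) is essentially quasiconvex and satisfies the Slater condition.*

*Proof* The last assertion follows from Lemma 1. Assume (i). If $\operatorname{bd}A$ contained a segment, then $g$ would vanish on a whole line, which is impossible because $A$ is bounded. So Theorem 3 applies at each boundary point and gives (ii).

Assume (ii), and let $0\in\operatorname{int}A$. We construct $g$ in three steps.

*Step 1: gluing along the boundary.* By Theorem 3 and compactness, $\operatorname{bd}A$ is covered by finitely many open discs $U_i$ with distinct centers $u_i\in\operatorname{bd}A$, on which there are analytic quasiconvex functions $g_i$ such that

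- $g_i$ is negative in $\operatorname{int}A$, zero on $\operatorname{bd}A$, and positive outside $A$;
- $\mathcal K(g_i)>0$ away from $u_i$.

Choose disjoint closed discs $D_i\subset U_i$ centered at $u_i$, and replace $U_i$ by $U_i\setminus\bigcup_{j\ne i}D_j$. These sets still cover $\operatorname{bd}A$. Add the open sets $\operatorname{int}A$ and $\mathbb R^2\setminus A$, with the functions $-1$ and $1$.

On the overlap of two different sets of this cover, the two functions have the same sign and have nonzero gradients at their zeros. Their quotient is therefore a positive analytic function. Apply Theorem 2(iv) to the logarithms of these quotients. We obtain an analytic function $h$ on $\mathbb R^2$, negative in $\operatorname{int}A$ and positive outside $A$, with $g_i=e^{f_i}h$ on $U_i$ for analytic functions $f_i$.

Take smooth functions $\chi_i\ge0$ supported in $U_i$, with sum $1$ near $\operatorname{bd}A$, and put $g^*=\sum_i\chi_ig_i$. Near $\operatorname{bd}A$, this is a positive smooth multiple of $h$. Near $u_i$ it equals $g_i$.

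At a boundary point $v\in U_i\setminus\{u_i\}$, the functions $g^*$ and $g_i$ have the same level curve and positively proportional gradients. Therefore

$$\mathcal K(g^*)(v)>0,\qquad\langle\nabla g^*(v),v\rangle>0.\tag{13}$$

These inequalities also hold on a punctured neighborhood of $u_i$. For the second one, fix $s<1$ close to $1$. Then $g_i(sv)<g_i(v)$ for $v$ near $u_i$, and Lemma 1(iii) applies. Consequently, for some $\eta\in(0,1)$, (13) holds on the collar

$$C=\{sv:v\in\operatorname{bd}A,\ |s-1|\le\eta\},$$

except possibly at the points $u_i$.

*Step 2: smooth extension.* The function $g^*$ increases strictly along the radial segments of $C$. Hence there is $c_0\in(0,1)$ such that, for $|c|<c_0$, each of these segments contains exactly one point with $g^*=c$. For $c\ne0$ these points form a smooth simple closed curve of positive curvature, which bounds a convex body $A_c$. Put $A_0=A$.

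Let $\gamma_c$ be the gauge of $A_c$. Then $\gamma_c(v)$ is continuous in $(c,v)$. For $c\ne0$ and $v\ne0$ it is smooth, $\partial_c\gamma_c(v)<0$, and $\nabla^2\gamma_c(v)$ is positive on $v^\perp$. The last property expresses positive curvature and is preserved by convex combinations of gauges.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|c|\le c_0/3$ and to $0$ for $|c|\ge c_0/2$, with $c\beta'(c)\le0$. Let $\rho:(-1,\infty)\to(0,\infty)$ be an increasing diffeomorphism with $\rho(c)=\sqrt{1+c}$ near $-1$. We choose it so that the disc of radius $\rho(-c_0/3)$ about $0$ lies in $(1-\eta)A$, and the disc of radius $\rho(c_0/3)$ contains $(1+\eta)A$. Put

$$\tilde\gamma_c(v)=\beta(c)\gamma_c(v)+(1-\beta(c))\frac{|v|}{\rho(c)}\qquad(c>-1).$$

By the choice of $\rho$, we have $\beta'(c)\,(\gamma_c(v)-|v|/\rho(c))\le0$. Hence $\partial_c\tilde\gamma_c(v)<0$ for $c\neq0$ and $v\ne0$.

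For $v\ne0$, the equation $\tilde\gamma_c(v)=1$ thus has a unique solution $c=g^0(v)$. Put $g^0(0)=-1$. Then $g^0=g^*$ near $\operatorname{bd}A$, and $g^0=|v|^2-1$ near $0$. Elsewhere $g^0$ is smooth, with nonzero gradient and positively curved level curves. So $\mathcal K(g^0)>0$ outside the finite set $Z$ consisting of $0$ and the points $u_i$. Moreover $g^0=ha$, where $a$ is smooth and positive on $\mathbb R^2$.

*Step 3: analytic approximation.* The function $g^0$ is analytic near $Z$. By Theorem 2(ii), $\mathcal K(g^0)\ge c_1\operatorname{dist}(\cdot,Z)^L$ near $Z$, for some $c_1>0$ and $L\in\mathbb N$.

For a positive continuous function $\epsilon$, let $\mathcal N$ be the convex set of smooth functions $b$ with $|\partial^\alpha(b-a)|<\epsilon$ for $|\alpha|\le L+2$. Let $j(b)$ be the finite list of the derivatives of $b$ of order at most $L+1$ at the points of $Z$.

Suppose that $b\in\mathcal N$ and $j(b)=j(a)$, and let $\epsilon\le1$. By Taylor's formula, on a fixed neighborhood of $Z$,

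$$|\mathcal K(hb)-\mathcal K(g^0)|\le C_1(\sup\epsilon)\operatorname{dist}(\cdot,Z)^L,$$

with $C_1$ independent of $b$ and $\epsilon$. Outside that neighborhood, $\mathcal K(g^0)$ is positive and continuous. We may therefore fix $\epsilon$ so small that every such $b$ is positive and satisfies $\mathcal K(hb)>0$ outside $Z$.

The set $j(\mathcal N)$ is a neighborhood of $j(a)$, as compactly supported perturbations of $a$ show. By Theorem 2(iii), the convex set $\{j(b):b\in\mathcal N,\ b\text{ analytic}\}$ is dense in $j(\mathcal N)$. In finite dimensions a convex set contains the interior of its closure. Hence there is an analytic $b\in\mathcal N$ with $j(b)=j(a)$.

The function $g=hb$ is analytic, and $\operatorname{lev}(g,\le,0)=A$. It is quasiconvex by Lemma 2. □

Example 2 of [1] shows that (1) can characterize optimality for a countable system without a Slater point. For bodies bounded by Puiseux curves, countable systems yield no further sets.

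**Theorem 5** *Let $A\subset\mathbb R^2$ be a convex body whose boundary is a Puiseux curve. The following are equivalent:*

(i) *every boundary point of $A$ is admissible;*

(ii) *$A$ is the constraint set of a finite or countable family of analytic quasiconvex functions $g_i$ on $\mathbb R^2$ such that, for every usc essentially quasiconvex $f$, the solutions of (P) are exactly the points of $A$ satisfying (1) with finitely many nonzero multipliers.*

*Proof* If (i) holds, then Theorems 4 and 1(ii) give (ii) with a single constraint.

Assume (ii). No $g_i$ is identically zero. Otherwise $\partial^{GP}g_i\equiv\mathbb R^2$, and (1) would hold at every point of $A$ for every linear $f$.

Each $u\in\operatorname{bd}A$ minimizes some nonzero linear function $f$ over $A$. Since $0\notin\partial^{GP}f(u)$, condition (1) forces $I(u)\ne\emptyset$. As $I$ is countable, some $g_i$ has infinitely many zeros on $\operatorname{bd}A$. The set of accumulation points of these zeros is nonempty and closed. It is also open in $\operatorname{bd}A$, because in adapted coordinates $t\mapsto g_i(t^N,\varphi(t^N))$ is analytic. Hence $g_i=0$ on $\operatorname{bd}A$.

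Fix $\bar u\in\operatorname{int}A$, so that $g_i(\bar u)<0$ by Lemma 1(ii). For $v\notin A$, the open segment $(\bar u,v)$ contains a zero of $g_i$. Quasiconvexity and Lemma 1(i) then give $g_i(v)>0$. Thus $A=\operatorname{lev}(g_i,\le,0)$, and Theorem 4 gives (i). □

## 5 Discussion

We return to the relation between (1) and the classical KKT condition, and then turn to higher dimensions and examples.

**Corollary 1** *Let $g$ be an analytic quasiconvex function on $\mathbb R^2$ that takes both signs, and let $A=\operatorname{lev}(g,\le,0)$. Let $\varrho$ be the signed distance to $\operatorname{bd}A$, negative inside $A$. Then $\operatorname{bd}A=\{g=0\}$ is of class $C^3$. The function $\varrho$ is convex, it is $C^3$ near $\operatorname{bd}A$, and*

$$\partial^{GP}g(u)=\{s\nabla\varrho(u):s>0\}\qquad(u\in\operatorname{bd}A).$$

*Proof* By Lemma 1(ii), $\operatorname{bd}A=\{g=0\}$. By Theorem 3, in adapted coordinates $\varphi$ is zero or admissible. By (2), all its non-integer exponents exceed $d+1\ge3$, so that $\varphi$ is $C^3$.

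The signed distance to a $C^k$ hypersurface is locally $C^k$ for $k\ge2$ [16]. It is convex here, because $\varrho(v)=\sup_{|\xi|=1}\big(\langle\xi,v\rangle-\sup_{u\in A}\langle\xi,u\rangle\big)$. Since $\nabla\varrho(u)$ is the outer unit normal, the formula follows from Theorem 1(i). □

For such constraints in the plane, the constraint terms in (1) are therefore the ordinary gradient terms of an equivalent convex system, which is $C^3$ near the points where it is active.

**Corollary 2** *Let $n\geq2$.*

(i) *Let $g$ be analytic and quasiconvex on $\mathbb R^n$, and let $\Pi$ be a two-dimensional affine subspace on which $g$ takes both signs. Then the relative boundary of $\Pi\cap\operatorname{lev}(g,\le,0)$ is $C^3$. Each of its points is admissible or lies on a line contained in it.*

(ii) *For $1<s<\infty$, the unit ball of the $\ell_s$-norm is a sublevel set of an analytic quasiconvex function on $\mathbb R^n$ if and only if $s$ is an even integer.*

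*Proof* For (i), apply Theorem 3 and Corollary 1 to $g|_\Pi$. If $g$ vanishes on a segment, then it vanishes on the line through that segment.

For (ii), take the section by a coordinate plane. At a boundary point on an axis,

$$\varphi(x)=1-(1-|x|^s)^{1/s}=|x|^s/s+o(|x|^s).$$

Theorem 3 forces $s$ to be an even integer. Conversely, for even $s$ take $\sum_ju_j^s-1$. □

*Remark 1* The optimal $C^1$ theorem of Ghomi and Howard [6] uses the convexity of one level set. In the plane, Corollary 1 shows that the convexity of the neighboring level sets supplies two more derivatives. A sharp finite order of smoothness also occurs in a different problem: Kiselman [10] showed that the vector sum of two planar convex bodies with analytic boundaries is $C^{20/3}$, and in general no better.

*Remark 2* We prove global sufficiency only for compact planar sets. For unbounded planar sets we have the local characterization of Theorem 3, and for $n\ge3$ the necessary condition of Corollary 2. Theorem 4 does not assert that $g$ can be a polynomial when $\operatorname{bd}A$ is algebraic. However, every admissible pair $(d,w)$ occurs for some quasiconvex polynomial, as the first example shows.

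*Example 1* Let $d$ be a positive even integer, let $w=p/q$ be in lowest terms with $q\ge3$ odd, and let $m$ satisfy (3). For an odd multiple $Q$ of $q$, put

$$l=wQ-m,\qquad k=\frac{l}{Q-1}=w+\frac{w-m}{Q-1},\qquad H(x,z)=z^Q+x^lz-x^{wQ}.$$

The integer $l$ is even. By (3), we can take $Q$ so large that $2m-k\ge d$.

Each level set of $H$ is the graph of a continuous function $z(x)$ on $\mathbb R$. Since $H_z\ge\max\{|z|,|x|^k\}^{Q-1}$, we have for $x\neq0$

$$\frac1{H_z}\le|x|^{-l},\qquad\frac{|z|}{H_z}\le|x|^{k-l},\qquad\frac{|z|^{Q-2}}{H_z}\le|x|^{-k}.$$

Implicit differentiation, together with $2m-k<m<k$, gives on all level curves and for all $x\neq0$

$$|z'|\le C(|x|^{k-1}+|x|^{m-1}),\qquad|z''|\le C(|x|^{k-2}+|x|^{2m-k-2}).$$

Let $D\ge k$ be an even integer. Then $|z''|\le2C(x^{d-2}+x^{D-2})$, and $z'\to0$ as $x\to0$. For large $M$, all the functions $M(x^d+x^D)+z(x)$ are therefore convex. Hence

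$$g(x,y)=-H\big(x,\ y-M(x^d+x^D)\big)$$

is a quasiconvex polynomial on $\mathbb R^2$. The substitution $z=x^wY$ turns $H=0$ into $Y^Q+x^{w-m}Y=1$. So the zero set of $g$ is

$$y=M(x^d+x^D)+x^w+o(|x|^w).$$

Take $d=2$, $m=3$ and $w=3+2/q$. The boundary is then not $C^{3,\alpha}$ for $\alpha>2/q$. Thus $C^3$ in Corollary 1 cannot be replaced by $C^{3,\alpha}$ for any fixed $\alpha>0$. For $q=Q=3$ we obtain the polynomial of degree $12$

$$g=x^{11}-x^8z-z^3,\qquad z=y-M(x^2+x^4).$$

The origin minimizes $f(x,y)=y$ subject to $g\le0$. Condition (1) holds there, with $\partial^{GP}g(0)=\{(0,-s):s>0\}$. On the other hand $\nabla g(0)=0$, and no $C^4$ constraint with nonzero gradient describes the same set near the origin.

*Example 2* Let $p\ge7$ be an integer not divisible by $3$. Near the origin, the polynomial inequality $x^p-(y-x^2)^3\le0$ defines the convex set $\{y\ge x^2+x^{p/3}\}$. By Theorem 3, this germ is described by an analytic quasiconvex inequality if and only if

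$$p=11,\qquad p=14,\qquad\text{or}\qquad p\ge16.$$

The $C^4$ curve $y=x^2+x^{13/3}$ is thus excluded, although the less smooth curve $y=x^2+x^{11/3}$ occurs. So the characterization cannot be expressed by a degree of smoothness.

The convex body $\{x^{4/3}+y^{4/3}\le1\}$ is bounded by a Puiseux curve with four non-admissible points. By Theorem 5, no countable analytic quasiconvex description of it makes (1) necessary and sufficient for all usc essentially quasiconvex objectives.

*Example 3* The $C^3$ regularity of plane sections does not extend to the whole boundary when $n=3$. For $\xi\in\mathbb R^2$, let $H(\xi,z)=z^3+|\xi|^4z-\xi_1^6$. Its level sets are graphs of continuous functions $z_c(\xi)$.

Implicit differentiation expresses $\nabla^2z_c$ as a function of $(\xi,z)$ which is continuous away from the origin and invariant under $(\xi,z)\mapsto(s\xi,s^2z)$, $s>0$. This function is therefore bounded. For large $M$, each $M|\xi|^2+z_c(\xi)$ is convex on segments that avoid $0$, and by continuity on all segments. So $g(\xi,y)=-H(\xi,y-M|\xi|^2)$ is a quasiconvex polynomial on $\mathbb R^3$.

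The function $z_0$ is homogeneous of degree two. If it were $C^2$, it would be a quadratic form. The identity $z_0(z_0^2+|\xi|^4)=\xi_1^6$ would then give $z_0=a\xi_1^2$ with $a^3\xi_1^4+a|\xi|^4=\xi_1^4$, which is impossible. Hence the boundary of $\operatorname{lev}(g,\le,0)$ is not $C^2$, although its sections by planes through interior points are all $C^3$.
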